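\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\EI}{\mathrm{EI}}
\newcommand{\EIPUC}{\textnormal{EI-PUC}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Two-Evaluation Counterexample for Expected Improvement\\ in Budgeted Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bayesian optimization under an evaluation budget is often carried out by maximizing either the expected improvement (EI) or the expected improvement per unit of cost (EI-PUC). Astudillo, Jiang, Balandat, Bakshy, and Frazier showed that neither policy is guaranteed a constant fraction of the optimal value. Their proof uses a separate construction for each policy, together with upper and lower estimates on the maximum of many Gaussian variables. We give a shorter proof based on one Gaussian variable and two evaluations. The objective function is formed from the tangent lines of $z\mapsto e^{z^2/2}$, and the analysis consists of the inequality $1+t\le e^t$ and two elementary Gaussian integrals. The conclusion is also stronger: a single instance, with a Gaussian process prior and unit costs, defeats both policies.
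\end{abstract}

\section{Introduction}

Bayesian optimization (BO) searches for the maximum of an expensive function by placing a prior on it and using the posterior to decide where to evaluate next. When each evaluation draws on a fixed budget, two standard rules are to maximize the expected improvement (EI) \citep{jones1998} and to maximize the expected improvement per unit of cost (EI-PUC) \citep{snoek2012}. Both look only one evaluation ahead. Theorem~1 of \citet{astudillo2021} shows that the price of doing so can be arbitrarily high: the ratio between the optimal value and the value of either policy is unbounded over problem instances.

The original proof exploits differences in cost. Since EI overspends on expensive points and EI-PUC is drawn to cheap ones, it needs two constructions, each with a growing number of evaluations. We exploit instead a weakness that the policies share, which is that neither gives credit for what an evaluation reveals about other points. This lets us take all costs equal, so that only one policy remains to be analyzed.

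\medskip\noindent\textbf{Main Contributions.} We reprove the theorem of \citet{astudillo2021}, with the following gains.
\begin{itemize}[itemsep=2pt,topsep=2pt,leftmargin=20pt]
\item The proof has one construction and a horizon of two evaluations. It needs no estimate on Gaussian maxima, no passage to a limit, and no cited result.
\item One instance serves for both policies. It shows that their approximation ratios are unbounded under Gaussian process (GP) priors even when costs are constant.
\end{itemize}

\medskip
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:result} states the theorem and explains the construction, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{app:thm}. Appendix~\ref{app:prop} treats independent priors and is not needed for the theorem.

\section{Related Work}
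\label{sec:related}

The closest work is \citet{astudillo2021}, whose Appendix~A contains the only earlier proof of the theorem that we know of. It considers one expensive point and about $1/\epsilon$ points of cost $\epsilon$, with independent centered Gaussian values. For EI-PUC, the cheap points have small variance, and their expected maximum is shown to vanish using Jensen's inequality, an optimized moment generating function bound, and L'H\^opital's rule. For EI, the cheap points have variance close to one, and their expected maximum is shown to diverge using a lower bound of \citet{kamath2015}. \citet{xie2024} adapt these constructions to numerical examples on an interval, and remark that the cost function can be chosen so that both policies do poorly.

The mechanism we use, in which a myopic policy passes over an evaluation that would locate the optimum, is well known. The ``revealing action'' example of \citet{russo2018} exhibits it for bandits with a discrete prior and cumulative regret, and EI is among the rules they criticize for neglecting information. \citet{garnett2012} use correlated binary labels to show that longer look-ahead can improve active search by an arbitrary factor. Our contribution is a GP prior that realizes this mechanism and for which both necessary bounds are immediate.

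The calculation behind that prior is also classical. Each likelihood ratio $e^{xZ-x^2/2}$, with $Z$ standard normal, has mean one, whereas the mean of their supremum over an interval grows linearly with its length. The latter mean is the Shtarkov integral of the Gaussian location model \citep{shtarkov1987} and, up to scaling, the Wills functional of the interval \citep{vitale1996,mourtada2023}. We replace each likelihood ratio by a tangent line in $Z$, which makes the process Gaussian.

\section{Budgeted Bayesian Optimization}
\label{sec:problem}

\subsection{MDP Formulation}

We use the Markov decision process (MDP) of \citet{astudillo2021}. A \emph{problem instance} consists of a compact domain $\X\subset\R^d$, a prior on an objective $f:\X\to\R$ and a cost $c:\X\to\R_{>0}$, a budget $B$, and a set of initial observations $\D_0$. Evaluating at $x$ produces the observation $(x,f(x),c(x))$. For a set of observations $\D$, let $u(\D)$ be the largest objective value in $\D$ and let $s(\D)$ be the total cost. A repeated evaluation is charged again.

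A \emph{policy} $\pi$ chooses the $k$th point as a function of $\D_{k-1}$, and $\D_k$ is obtained by adding the resulting observation. Only evaluations completed within the budget count. Thus, with $N_B=\sup\{k: s(\D_k)\le B\}$, the value of $\pi$ and the optimal value are
\[
V^\pi(\D_0)=\E^\pi\bigl[u(\D_{N_B})-u(\D_0)\mid \D_0\bigr],
\qquad
V^*(\D_0)=\sup_\pi V^\pi(\D_0).
\]

\subsection{The EI and EI-PUC Policies}

Write $a^+=\max\{a,0\}$. Given observations $\D$, the two policies evaluate at a maximizer of
\[
\EI(x\mid\D)=\E\bigl[(f(x)-u(\D))^+\mid\D\bigr]
\quad\text{and}\quad
\EIPUC(x\mid\D)=\E\biggl[\frac{(f(x)-u(\D))^+}{c(x)}\,\Bigm|\,\D\biggr],
\]
respectively. Our arguments hold for every tie-breaking rule, and whether or not the maximization is restricted to points that are still affordable.

\section{Unbounded Approximation Ratios}
\label{sec:result}

\subsection{A Counterexample via Tangent Lines}

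The following result contains Theorem~1 of \citet{astudillo2021}, which asserts the same inequality but allows any prior, any costs, and a different instance for each policy.

\begin{theorem}
\label{thm:main}
For every $\rho>0$, there is a problem instance on which $V^*(\D_0)>\rho\,V^\pi(\D_0)$ for both $\pi=\EI$ and $\pi=\EIPUC$. The instance can be taken to have a GP prior, unit costs, and a remaining budget of two evaluations.
\end{theorem}

\begin{proof}[Sketch of Proof]
Let $Z$ be standard normal, and let the best initial value be $0$. For $x\in[0,T]$, take the tangent line to $z\mapsto e^{z^2/2}$ at $z=x$, and let $f(x)$ be its height at $z=Z$. The tangent at $x=0$ is horizontal, so $f(0)=1$ whatever the value of $Z$. Every other point has expected improvement below $1$. Both policies therefore begin at $0$, learn nothing, and gain at most $2$ in expectation from their two evaluations.

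An evaluation at $x=1$ would have revealed $Z$. If $Z\in[0,T]$, a second evaluation at $x=Z$ then earns $e^{Z^2/2}$. This reward cancels the decay of the normal density, so its expectation is proportional to $T$. Appendix~\ref{app:thm} gives the full proof.
\end{proof}

\subsection{Contrast with Independent Priors}

Correlation is what allows the horizon to be so short. Under a prior that is independent across points, an evaluation never increases the expected improvement of any point. With unit costs and two evaluations, this gives $V^*(\D_0)\le 2\max_x\EI(x\mid\D_0)\le 2V^{\EI}(\D_0)$.

The instances of \citet{astudillo2021} do have independent priors, although their theorem does not require this. For readers interested in that class, where the failure is driven by unequal costs, we record that their constructions can also be analyzed in a few lines. The proof is in Appendix~\ref{app:prop}.

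\begin{proposition}
\label{prop:independent}
For every $\rho>0$ and each $\pi\in\{\EI,\EIPUC\}$, there is an instance with a finite domain, known costs, and independent centered Gaussian objective values on which $V^*(\D_0)>\rho\,V^\pi(\D_0)$.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

We showed that one Gaussian variable and two unit-cost evaluations suffice to make both EI and EI-PUC arbitrarily worse than the optimal policy. The policies prefer a small certain gain to an evaluation that determines the whole objective function. As in the original proof, the prior variance differs from point to point, and the argument does not address stationary priors.

\appendix
\setcounter{theorem}{0}
\setcounter{proposition}{0}

\section{Proof of Theorem 1}
\label{app:thm}

\begin{theorem}
For every $\rho>0$, there is a problem instance on which $V^*(\D_0)>\rho\,V^\pi(\D_0)$ for both $\pi=\EI$ and $\pi=\EIPUC$. The instance can be taken to have a GP prior, unit costs, and a remaining budget of two evaluations.
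\end{theorem}

\begin{proof}
Let $T=1+6\rho$, let $\X=\{-1\}\cup[0,T]$, and let $Z$ be standard normal with density $\varphi$. Set $f(-1)=0$ and
\[
f(x)=e^{x^2/2}\bigl(1+x(Z-x)\bigr),\qquad 0\le x\le T.
\]
Each $f(x)$ is affine in $Z$, so $f$ is a GP. Take $c\equiv1$, $\D_0=\{(-1,0,1)\}$, and $B=3$. Then $u(\D_0)=0$, exactly two evaluations remain, and the two acquisition functions coincide.

\medskip\noindent\textbf{Part 1: EI and EI-PUC.}
We have $(1+t)^+<e^t$ for $t\ne0$. For $x\in(0,T]$, the variable $t=x(Z-x)$ is almost surely nonzero, so
\[
\EI(x\mid\D_0)=\E\bigl[f(x)^+\bigr]<\E\bigl[e^{xZ-x^2/2}\bigr]=1.
\]
Since $f(-1)=0$ and $f(0)=1$, both policies first evaluate at $0$ and gain $1$. This observation is deterministic, so the distribution of $Z$ is unchanged. Whichever point $x$ comes second, its expected gain is $\E[(f(x)-1)^+]\le\E[f(x)^+]\le1$. Hence $1\le V^\pi(\D_0)\le2$.

\medskip\noindent\textbf{Part 2: A better policy.}
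First evaluate $f(1)=\sqrt{e}\,Z$, which reveals $Z$. Then evaluate at $x=Z$ if $Z\in[0,T]$, and at $x=0$ otherwise. The total gain is always nonnegative, and it is at least $f(Z)=e^{Z^2/2}$ when $Z\in[0,T]$. Since $\varphi(0)>1/3$,
\[
V^*(\D_0)\ge\int_0^T e^{z^2/2}\varphi(z)\,dz=T\varphi(0)>2\rho\ge\rho\,V^\pi(\D_0).\qedhere
\]
\end{proof}

\section{Proof of Proposition 1}
\label{app:prop}

The instances below are simplified versions of those in \citet{astudillo2021}. The first is the familiar two-item knapsack example against the value-to-cost greedy rule.

\begin{proposition}
For every $\rho>0$ and each $\pi\in\{\EI,\EIPUC\}$, there is an instance with a finite domain, known costs, and independent centered Gaussian objective values on which $V^*(\D_0)>\rho\,V^\pi(\D_0)$.
\end{proposition}

\begin{proof}
Let $Z_1,Z_2,\ldots$ be independent standard normal variables with distribution function $\Phi$, and let $m=\E[Z_1^+]>0$. In both parts, $\D_0=\{(0,0,1)\}$ and $B=2$. Thus the point $0$ has been observed with value $0$, and one unit of budget remains.

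\medskip\noindent\textbf{Part 1: EI-PUC.}
Let $\epsilon=1/(1+\rho)$. Add a point with value $\epsilon Z_1$ and cost $\epsilon/2$, and a point with value $Z_2$ and cost $1$. Their acquisition values are $2m$ and $m$. EI-PUC evaluates the first point, after which the second is unaffordable and repeated evaluations gain nothing. Its value is therefore $\epsilon m$. Evaluating the second point instead gives $V^*(\D_0)\ge m>\rho\,\epsilon m$.

\medskip\noindent\textbf{Part 2: EI.}
Add $n$ points with values $Z_1,\ldots,Z_n$ and cost $1/n$ each, and a point with value $2Z_{n+1}$ and cost $1$. EI spends the whole remaining budget on the last point, so its value is $2m$. Evaluating the $n$ cheap points instead gives, for any $t>0$,
\[
V^*(\D_0)\ge\E\bigl[\max\{0,Z_1,\ldots,Z_n\}\bigr]\ge t\bigl(1-\Phi(t)^n\bigr).
\]
Fix $t>2\rho m$. Since $\Phi(t)<1$, the right-hand side exceeds $2\rho m$ for $n$ large enough.
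\end{proof}

\end{document}
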